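\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}

\begin{document}
\title{\LARGE\bf Immersion and Invariance by Horizontal Contraction:\\ A Krasovskii Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Forni, Ortega and Su on immersion and invariance stabilization by horizontal contraction. The Finsler--Lyapunov function is evaluated on the vector field, and global asymptotic stability follows from the implicit function theorem and the connectedness of a ball. Like the original argument, the proof uses two properties that the original statement leaves implicit. Trajectories are bounded uniformly on bounded sets, and the equilibrium is stable within the invariant manifold, which is automatic when the target system is immersed. Both are consequences of global asymptotic stability, so no true case of the theorem is lost. Two counterexamples show that the theorem is false if either is left out. The transfer of hyperbolicity from the target system needs neither.
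\end{abstract}

\section{Introduction}

An immersion and invariance (I\&I) controller \cite{AO,AKO} makes a plant imitate a stable target system of lower dimension. The designer maps the target onto a manifold in the state space, makes that manifold invariant, and must then deal with the states outside it. Wang, Forni, Ortega and Su \cite{WFOS} proposed to settle this last task with a differential inequality taken from contraction theory \cite{LS}, namely the horizontal contraction of \cite{FS}. Their main result, \cite[Proposition 2]{WFOS}, says that this inequality and boundedness of trajectories make the desired equilibrium globally asymptotically stable (GAS), and that hyperbolicity is inherited from the target. A journal version \cite{WFOLS} adds a design by virtual contraction. Our comparisons and counterexamples refer only to the text of \cite{WFOS}.

The proof in \cite{WFOS} transports curves by the flow and shows that their horizontal length tends to zero. It infers that the manifold is attractive, and then follows \cite{AKO} to pass from the manifold to the equilibrium. Both inferences call for further work. The metric is degenerate and the transported curves may become long in the Euclidean sense, so a small horizontal length does not directly bound the distance to the manifold. Stability for initial states off the manifold requires a reduction theorem such as those of \cite{SF,EM}.

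Our aim is a proof in which neither inference occurs. Let $\Omega$ be the limit set of a ball around the equilibrium. By contraction, the horizontal component of the vector field vanishes on $\Omega$. Near the equilibrium this component vanishes only on the manifold, and the manifold meets $\Omega$ only at the equilibrium. The equilibrium is therefore an isolated point of the connected set $\Omega$, so it is all of $\Omega$. This gives attractivity and stability together.

As in the proof in \cite{WFOS}, boundedness is understood uniformly on bounded sets, and the map of the target into the plant must preserve stability, as an immersion does. Without these two conventions the printed statement is false, and each of them is implied by its conclusion.

The ingredients are classical. Evaluating a contraction metric on the vector field is Krasovskii's method \cite{Kr}, which is developed for nondegenerate Finsler--Lyapunov functions in \cite{WD}. Limit sets of bounded sets and their connectedness come from the theory of attractors \cite{Hale}, and such sets are used for nonexpansive systems in \cite{DS}. A passage from local to global stability for systems that do not expand a nondegenerate metric appears in \cite{WS}. Other contraction criteria for convergence to a submanifold are discussed in \cite{MS,WDi}. The step we add is that, for the degenerate metric of \cite{WFOS}, the zero set of Krasovskii's function coincides with the manifold near the equilibrium, and that this local fact is enough.

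Section \ref{sec2} lists the hypotheses and Section \ref{sec3} states the result. Section \ref{sec4} specializes it to systems in feedback form, and Section \ref{sec5} concludes. The counterexamples are in Appendix A. The proof is in Appendix B and does not depend on them.

\noindent{\bf Notation.} We write $\nabla$ for the Jacobian matrix, which is a row for a scalar function. All mappings are smooth. Boundedness and convergence of trajectories refer to forward time.

\section{The I\&I Horizontal Contraction Conditions}
\label{sec2}

The plant is $\dot x=f(x)+g(x)u$, with $x\in\rea^n$ and $u\in\rea^m$. A feedback $u=\beta(x)$ gives the closed loop
\begin{equation}
\label{cl}
\dot x=F(x):=f(x)+g(x)\beta(x),
\end{equation}
whose flow is denoted by $\psi_t$. For some $p<n$, the design provides mappings $\alpha:\rea^p\to\rea^p$, $\pi:\rea^p\to\rea^n$, $c:\rea^n\to\rea^m$ and $\phi:\rea^n\to\rea^{n-p}$. It also provides matrices $R(x)\in\rea^{(n-p)\times n}$ and $P(x)=P(x)^\top>0$, and a rate $\rho(x)>0$. The hypotheses of \cite{WFOS}, with their original labels, are as follows.
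\begin{itemize}
\item[(A1)] The target $\dot\xi=\alpha(\xi)$ has a GAS equilibrium $\xi_*$, and $x_*=\pi(\xi_*)$.
\item[(A2)] $f(\pi(\xi))+g(\pi(\xi))c(\pi(\xi))=\nabla\pi(\xi)\alpha(\xi)$ on $\rea^p$.
\item[(A3)] $\calM:=\pi(\rea^p)=\phi^{-1}(0)$.
\item[(A4')] \mbox{}
\begin{itemize}
\item[(i)] $R$ has full rank, and $R=\nabla\phi$ on $\calM$.
\item[(ii)] $\beta=c$ on $\calM$.
\item[(iii)] Along all solutions of $\dot x=F(x)$, $\dot{\delta x}=\nabla F(x)\delta x$, the function
\[
V(x,\delta x):=\delta x^\top R(x)^\top P(x)R(x)\delta x
\]
obeys $\dot V\le-\rho(x)V$.
\item[(iv)] System \eqref{cl} has bounded trajectories.
\end{itemize}
\end{itemize}

The proof in \cite{WFOS} reads (iv) and (A1) as providing the following two properties.
\begin{itemize}
\item[(UB)] \emph{(Uniform boundedness)} For every bounded $B\subset\rea^n$, the trajectories of \eqref{cl} starting in $B$ stay in one bounded set.
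\item[(RS)] \emph{(Relative stability)} The point $x_*$ is Lyapunov stable for the restriction of \eqref{cl} to $\calM$.
\end{itemize}
Indeed, Part I of that proof confines all trajectories issuing from a given curve to one compact set.\footnote{This is equivalent to (UB), because every bounded sequence has a subsequence lying on a smooth curve $[0,1]\to\rea^n$.} Part III asserts (RS) from the regularity of $\pi$, and Part IV takes $\nabla\pi(\xi_*)$ to have rank $p$.

\section{The Stabilization Result}
\label{sec3}

\begin{proposition}
\label{main}
Assume (A1)--(A3) and (i)--(iii) of (A4').
\begin{itemize}
\item[(a)] If (UB) and (RS) hold, then $x_*$ is a GAS equilibrium of \eqref{cl}.
\item[(b)] If $\xi_*$ is hyperbolic, then $\nabla F(x_*)$ is Hurwitz. In particular, $x_*$ is hyperbolic.
\item[(c)] Property (RS) is automatic if $\nabla\pi(\xi_*)$ has rank $p$, if $\pi$ is injective, or if $\xi_*$ is hyperbolic. Both (UB) and (RS) hold whenever $x_*$ is GAS.
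\end{itemize}
\end{proposition}

\begin{remark}
Items (a) and (b) are \cite[Proposition 2]{WFOS} with its conventions made explicit. By (c), they cover every system for which the printed hypotheses and the printed conclusion are both true. Appendix A shows that (UB) cannot be weakened to boundedness of each trajectory separately, and that (RS) cannot be dropped when $\pi$ is an arbitrary smooth map.
\end{remark}

\begin{remark}
The proof uses the rank of $R$ only on $\calM$. It uses (iii) only at $x=x_*$ and in the single direction $\delta x=F(x)$. The distribution $\ker R$ need not be integrable, and no uniform bounds on $P$, $R$ or $\rho$ are required.
\end{remark}

\section{Systems in Feedback Form}
\label{sec4}

For a plant $\dot x_1=f(x_1,x_2)$, $\dot x_2=u$, the design of \cite{WFOS} takes $\pi(\xi)=(\xi,\pi_2(\xi))$ and $\phi=x_2-\pi_2(x_1)$. This $\pi$ is an immersion. Hence, once (A1)--(A3) and (i)--(iii) are met, $x_*$ is GAS exactly when (UB) holds.

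\begin{example}
The example of \cite{WFOS} is $\dot x_1=-x_1+\lambda x_1^3x_2$, $\dot x_2=u$, with $\lambda>0$, $\pi_2(\xi)=-\xi^2$ and target $\dot\xi=-\xi-\lambda\xi^5$. For $k>0$, its feedback
\[
\beta(x)=-\tfrac12(k-4)x_1^2-\tfrac12kx_2-2\lambda x_1^4x_2
\]
gives
\[
\dot\phi=-\tfrac k2\phi,\qquad \dot x_1=-x_1-\lambda x_1^3(x_1^2-\phi).
\]
Thus (A1)--(A3) and (i)--(iii) hold with $c=\beta$, $R=\nabla\phi$, $P=1$ and $\rho=k$. The compact sets $\{|x_1|\le r,\ |\phi|\le r^2\}$ are forward invariant, and every bounded set lies in one of them. So (UB) holds and the origin is GAS.

Boundedness does have to be checked, although it is not listed in \cite[Proposition 3]{WFOS}. For the same plant, the choice $\pi_2=0$, $\beta=-x_2$ meets the other conditions. But $v=x_1^2x_2$ then solves $\dot v=-3v+2\lambda v^2$, and escapes in finite time if $v(0)>3/(2\lambda)$.
\end{example}

\section{Conclusions}
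\label{sec5}

For an immersed target and uniformly bounded trajectories, the I\&I horizontal contraction theorem follows from one scalar function, $V(x,F(x))$, and a connectedness argument. No separate proof that the manifold is attractive is needed. For the designer, the practical point is that the bound on trajectories must be uniform on bounded sets. A family of compact forward invariant sets, as in Section \ref{sec4}, provides such a bound.

\appendix

\subsection{Counterexamples to the literal reading of Proposition 2 of \cite{WFOS}}

In both examples $n=3$ and $p=2$. We construct a vector field $F$ and a function $z$ without critical points such that $\dot z=-z$. We then take $f=F$, any constant column $g\ne0$, $\beta=c=0$, $R=\nabla z$ and $P=1$. Since $z\circ\psi_t=e^{-t}z$, condition (iii) holds with $\rho=2$.

\subsection*{I. Boundedness of each trajectory is not enough}

In this example $\pi$ is an embedding, the target is $\dot\xi=-\xi$, and every trajectory converges, but there are infinitely many equilibria. The system is glued together from linear ones.

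\emph{Gluing.} Let $X$ be diffeomorphic to $\rea^3$, and let $\Theta$ be a diffeomorphism from an open set $D\subset X$ onto $\{u\in\rea^3:u_1>0\}$. Attach a new copy of $\rea^3$, called a chart, by identifying $x\in D$ with $\Theta(x)$. Suppose that
\begin{itemize}
\item[(H)] no sequence in $D$ converges in $X$ while its image converges to a point of $\{u_1=0\}$.
\end{itemize}
Then the graph of $\Theta$ is closed in $X\times\rea^3$, so the glued space is a Hausdorff manifold. It is the manifold with boundary $X\cup\{u_1=0\}$, extended by the outer collar $\{u_1\le0\}$. By the collar neighbourhood theorem \cite[Ch. 9]{Lee}, a manifold extended by an open outer collar is diffeomorphic to its interior. So the glued space is again diffeomorphic to $\rea^3$.

\emph{A chain of saddles.} For $k\ge0$, let $U_k$ be a chart with coordinates $(r_k,s_k,z)$ and dynamics
\[
\dot r_k=-2r_k,\qquad \dot s_k=s_k,\qquad \dot z=-z.
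\]
Start from $U_0$ and make two attachments for each $k=0,1,\dots$. First attach a chart $N_k$ along $\{s_k<0\}\subset U_k$ by $u=(-1/s_k,r_k,z)$, and give it the dynamics $\dot u=-(u_1,2u_2,u_3)$. Then attach $U_{k+1}$ along $\{s_k>0\}\subset U_k$, keeping $z$ and setting
\begin{equation}
\label{glue}
r_{k+1}=s_k^{-2},\qquad s_{k+1}=s_k^2(z-r_ks_k).
\end{equation}
Both maps are diffeomorphisms onto a half-space, and both respect the dynamics.

In either case, a sequence violating (H) would have $|s_k|\to\infty$. By induction, the set along which we attach misses all earlier charts $N_j$, and on $U_j\cap U_k$, $j\le k$, the coordinate $s_k$ is a polynomial in $(r_j,s_j,z)$. So $s_k$ is bounded along convergent sequences, and (H) holds.

Let $X$ be the union of all these charts. The Brown--Stallings lemma \cite[Lemma 3]{Mil} states that a paracompact manifold is diffeomorphic to Euclidean space if each compact subset lies in an open set diffeomorphic to Euclidean space. Hence $X$ is diffeomorphic to $\rea^3$.

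Trajectories in $N_k$ converge, and so do those in $U_k$ with $s_k=0$. The remaining points form the set $D$ on which $s_k$ is defined and positive for all large $k$. Put $q_k=r_ks_k$. By \eqref{glue}, $q_{k+1}=z-q_k$. It follows that the set $\{s_k>0,\ 0<q_k<z\}$ does not depend on $k$, so it is contained in $D$. It equals $D$, because a point of $D$ has $q_k>0$ and $q_{k+1}>0$ for large $k$.

\emph{The target.} The functions $a=\log(zs_0)$ and $b=\log(q_0/q_1)$ are constant along trajectories in $D$, and $(z,a,b)$ maps $D$ diffeomorphically onto $(0,\infty)\times\rea^2$. Attach a last chart $N_*$ along $D$ by
\[
u=\big(z,\ z\sinh(\sinh a),\ z\sinh(\sinh b)\big),
\]
with dynamics $\dot u=-u$ and with $z=u_1$.

To check (H), let $z\to0$ along a sequence in $D$ with $u$ bounded. Then $|a|$ and $|b|$ are $O(\log\log(1/z))$. We have
\[
zs_{k+1}=(zs_k)^2\,\frac{q_{k+1}}{z},\qquad
\tfrac12e^{-|b|}\le\frac{q_{k+1}}{z}\le1 .
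\]
By induction, $|\log(zs_k)|=O(\log\log(1/z))$ for each fixed $k$, so $s_k\to\infty$. The sequence therefore has no limit in any $U_k$. It has none in any $N_k$, since these open sets miss $D$.

We obtain a vector field on $X\cup N_*\cong\rea^3$ all of whose trajectories converge. Let $\pi(\xi)=(0,\xi_1,\xi_2)\in N_*$ and $\alpha(\xi)=-\xi$. Take a partition of unity $\chi_*+\chi_X=1$ subordinate to $\{N_*,X\}$, and put $\phi=\chi_*z+\chi_X$. Then $\phi>0$ on $X$, and $\phi=z$ near the complement of $X$, which is $\{u_1\le0\}\subset N_*$. So $\phi^{-1}(0)=\pi(\rea^2)$, and $\nabla\phi=R$ on this set. Conditions (A1)--(A3), (i)--(iii) and (RS) hold, and each trajectory is bounded. Yet $x_*=\pi(0)$ is not GAS, because the origin of every chart is an equilibrium.

\subsection*{II. A degenerate map $\pi$ can destroy stability}

Planar equilibria that are attractive but unstable go back to Vinograd, see \cite{Hahn}. We need one that is a smooth image of a GAS equilibrium. Consider
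\begin{equation}
\label{plane}
\dot y=w,\qquad \dot w=-d(y)w-y^3,
\end{equation}
where $d$ is smooth, $d(y)=3y$ for $y\ge-1$, $d(y)\le0$ for $y\le0$, and $d(y)=0$ for $y\le-2$. For $y\ge-1$ this is the modified Emden equation, which the classical substitution $y=\dot Q/Q$ reduces to $\dddot Q=0$. The solution $y=2t/(1+t^2)$ tends to the origin as $t\to-\infty$, so the origin is unstable.

\emph{All trajectories converge.} Suppose that $y(0)<0$. While $y<0$ the energy $w^2/2+y^4/4$ grows at most exponentially, so there is no finite escape. The quantity $w+\int_0^yd$ has derivative $-y^3$, and the integral is bounded for $y\le0$. As long as $w\le0$, this derivative is at least $|y(0)|^3$, so $w$ becomes positive. It then increases until $y$ reaches $0$, with some velocity $w_0>0$. Counting time from that instant, $Q=1+w_0t^2/2$, and $y$ stays nonnegative.

While $y\ge0$ the positive function $Q$ does not decrease, so again there is no escape. Every trajectory of \eqref{plane} is thus eventually of the form
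\begin{equation}
\label{tail}
(y,w)=(\eta_1+\eta_2,\,-\eta_1^2-\eta_2^2),\qquad \eta_j=\frac1{t-t_j}.
\end{equation}
Here the $t_j$ are the roots of a real polynomial $Q$ of degree at most two, and $\eta_j=0$ for a missing root. In particular, every trajectory tends to the origin.

\emph{The target.} Let $\zeta(s)=e^{-1/s^2}$, $\zeta(0)=0$, and take the GAS system $\dot\xi_j=-\frac12\xi_j^3\zeta(\xi_j)$, $j=1,2$. For $\xi_j\ne0$, the function $\tau_j=1/\zeta(\xi_j)$ satisfies $\dot\tau_j=1$. Define $\pi_0(\xi)$ by the first formula in \eqref{tail}, with
\[
\eta_1=\bar\eta_2=\frac{2}{(1+i)\tau_1+(1-i)\tau_2}\quad\text{if }\xi_1,\xi_2<0,
\]
and with $\eta_j=\zeta(\max\{\xi_j,0\})$ otherwise.

The second prescription is smooth on $\rea^2$ and vanishes on the closed third quadrant. In the first, the denominator has modulus at least $\max_j\tau_j$. So $\eta_1$ and each of its derivatives are bounded by $\min_j\zeta(\xi_j)$ times a polynomial in $1/|\xi_1|$ and $1/|\xi_2|$, and they tend to zero at the boundary of the quadrant. Hence $\pi_0$ is smooth.

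In all cases $\dot\eta_j=-\eta_j^2$ and $y\ge0$, so $\pi_0$ maps target trajectories to trajectories of \eqref{plane}. Every tail \eqref{tail} arises in this way for large $t$. Complex roots come from the third quadrant, and real or missing roots from the closed first quadrant.

Multiply both vector fields by positive functions, equal to $1$ near the origin, so that they become complete. This does not change their orbits. Call the new flows $\theta_t$ for the target and $\sigma_t$ for \eqref{plane}. Locally in $\xi$, the expression
\[
\pi_1(\xi):=\sigma_{-t}(\pi_0(\theta_t(\xi)))
\]
is independent of $t$ for large $t$. It defines a smooth map with $\pi_1\circ\theta_t=\sigma_t\circ\pi_1$ for all $t\in\rea$. The image of $\pi_1$ is invariant and meets every orbit, so it is $\rea^2$.

Finally, adjoin $\dot z=-z$ to the rescaled planar system, and take $\pi=(\pi_1,0)$ and $\phi=z$. Conditions (A1)--(A3) and (i)--(iii) hold. All trajectories tend to $x_*=0$, which gives (UB) by Part IV of Appendix B. But $x_*$ is unstable.

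\subsection{Proof of Proposition \ref{main}}

Parts I and II prove (a), Part III proves (b), and Part IV proves (c).

By (A3) and (i), $\calM$ is a closed $p$-dimensional submanifold with tangent spaces $\ker R(x)$. By (A2) and (ii),
\begin{equation}
\label{conj}
F(\pi(\xi))=\nabla\pi(\xi)\alpha(\xi).
\end{equation}
Thus $F$ is tangent to $\calM$, so $RF=0$ on $\calM$ and no trajectory enters or leaves $\calM$. Also, $\pi$ maps target trajectories to trajectories of \eqref{cl}. Hence $F(x_*)=0$, and all trajectories in $\calM$ tend to $x_*$.

Define Krasovskii's function
\[
W(x):=V(x,F(x))\ge0,
\]
which vanishes exactly where $RF$ does. Since $\delta x(t)=F(x(t))$ solves $\dot{\delta x}=\nabla F(x)\delta x$, condition (iii) gives
\begin{equation}
\label{W}
\dot W\le-\rho W .
\end{equation}

\subsection*{I. Near $x_*$, the zeros of $W$ lie in $\calM$}

Put $A=\nabla F(x_*)$, $R_*=R(x_*)$ and $H=R_*^\top P(x_*)R_*$. At $x=x_*$, condition (iii) reads
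\begin{equation}
\label{lmi}
A^\top H+HA\le-\rho(x_*)H .
\end{equation}
If $R_*Av=0$, then $HAv=0$, so \eqref{lmi} gives $v^\top Hv\le0$, that is, $R_*v=0$. Hence $R_*A$ has full rank $n-p$.

Because $F(x_*)=0$, the matrix $R_*A$ is the Jacobian of $RF$ at $x_*$. By the implicit function theorem, $\{RF=0\}$ is a $p$-dimensional manifold near $x_*$. It contains the $p$-dimensional manifold $\calM$, so the two coincide near $x_*$.

\subsection*{II. Global asymptotic stability of $x_*$}

Let $B$ be any ball centred at $x_*$, and let $K$ be the closure of $\bigcup_{t\ge0}\psi_t(B)$. This set is connected and forward invariant, and it is compact by (UB). The compact connected sets $\psi_t(K)$ decrease with $t$. Therefore
\[
\Omega:=\bigcap_{t\ge0}\psi_t(K)
\]
is compact and connected, and each neighbourhood of $\Omega$ contains $\psi_t(K)$ for large $t$. Moreover $x_*\in\Omega$, and $\psi_t(\Omega)=\Omega$ since $\psi_t$ is injective.

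First, $\Omega\cap\calM=\{x_*\}$. Given $\varepsilon>0$, use (RS) to choose an open ball around $x_*$ from which trajectories in $\calM$ stay within $\varepsilon$ of $x_*$. Every point of the compact set $\Omega\cap\calM$ reaches this ball, hence does so before a common time $T$. So $\Omega\cap\calM=\psi_T(\Omega\cap\calM)$ lies within $\varepsilon$ of $x_*$.

Second, $W=0$ on $\Omega$. Indeed, with $\kappa=\min_K\rho>0$, inequality \eqref{W} gives $W\le e^{-\kappa t}\max_KW$ on $\psi_t(K)$.

By Part I, the points of $\Omega$ near $x_*$ therefore lie in $\Omega\cap\calM=\{x_*\}$. So $x_*$ is isolated in the connected set $\Omega$, and $\Omega=\{x_*\}$.

Thus $\psi_t\to x_*$ uniformly on $B$, and $x_*$ is globally attractive because $B$ is arbitrary. It is also stable: trajectories from $B$ are within $\varepsilon$ of $x_*$ after some common time, and by continuity those starting close enough to $x_*$ are within $\varepsilon$ before that time too. This proves (a).

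\subsection*{III. Hyperbolicity of $x_*$}

Since $\xi_*$ is stable and hyperbolic, $S=\nabla\alpha(\xi_*)$ is Hurwitz. Let $Av=\mu v$ with $0\ne v\in\mathbb{C}^n$. By \eqref{lmi},
\[
(2\operatorname{Re}\mu+\rho(x_*))\,\bar v^\top Hv\le0 .
\]
So either $\operatorname{Re}\mu<0$ or $R_*v=0$. It remains to show that the restriction $A_0$ of $A$ to $\ker R_*=T_{x_*}\calM$ is Hurwitz. Differentiating \eqref{conj} gives $A\Pi=\Pi S$ with $\Pi=\nabla\pi(\xi_*)$. If $\Pi$ has rank $p$, as in \cite{WFOS}, then $A_0$ is similar to $S$ and we are done.

For arbitrary $\pi$ we apply the stable manifold theorem \cite[Ch. IX, Theorem 6.1]{Hart} on $\calM$. It states that if $A_0$ has exactly $k$ eigenvalues with negative real part, whatever the others are, then a $k$-dimensional $C^1$ submanifold contains a tail of every trajectory that converges exponentially to $x_*$. All trajectories in $\calM$ converge exponentially, being images of target trajectories. So the preimages of this submanifold under $\psi_1,\psi_2,\dots$ cover $\calM$, which forces $k=p$. This proves (b).

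\subsection*{IV. The properties (RS) and (UB)}

If $\Pi$ has rank $p$, then $\pi$ maps neighbourhoods of $\xi_*$ onto neighbourhoods of $x_*$ in $\calM$, by the inverse function theorem. The same holds for injective $\pi$, by invariance of domain. In both cases, given $\varepsilon>0$, take a neighbourhood of $\xi_*$ whose trajectories are mapped by $\pi$ to within $\varepsilon$ of $x_*$. Its image is the neighbourhood required by (RS). If $\xi_*$ is hyperbolic, then (RS) follows from (b).

Clearly GAS implies (RS). Finally, suppose that all trajectories tend to $x_*$, and let $B$ be a closed ball centred there. The trajectory of each point of $B$ is in the interior of $B$ at some time $t\ge1$. By compactness, these times can be chosen in a fixed interval $[1,T]$. Iterating, all trajectories from $B$ stay in the compact set $\bigcup_{0\le t\le T}\psi_t(B)$. This gives (UB) and proves (c). \hfill$\blacksquare$

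\end{document}
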